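# On Competing Wireless Service Providers and Users Who Cannot Split Their Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study capacity-limited wireless providers that compete in prices for finitely many heterogeneous, price-taking users. Each user joins one provider, and unmet demand does not pass to rivals. Market clearing prices need not exist in this game. Earlier work restores them by letting some users split their demand in coordinated proportions. We show that equilibrium does not require splitting. Suppose that demand is elastic, channels are generic, and every provider can be matched to a user of its own. Then, for any number of providers, exactly one positive price vector is a pure equilibrium. On a sufficiently fine and wide price grid, iterated elimination of dominated strategies leaves only prices close to it, and a local update rule reaches such prices from any start. The equilibrium is socially optimal exactly when the market can clear without splitting. Otherwise some providers are overbooked, and the welfare loss under proportional rationing is at most quadratic in the overbooking. For logarithmic utilities with rational data, computing the equilibrium reduces in polynomial time to solving mean-payoff games, and conversely.

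## I. Introduction and Related Work

A wireless user who is free to change providers weighs the price of each provider against the quality of his channel to it. The providers have limited power or bandwidth to sell, and they set prices with these choices in mind. Gajić, Huang and Rimoldi [1] modeled this competition with finitely many atomic users and asked whether it has a stable and efficient outcome.

The obstacle they identified is the *undecided user*. Whichever provider he joins raises its market clearing price, and he then prefers the other one. Their remedy is to let him buy from both, in exactly the proportion that clears both markets. Prices alone do not tell him this proportion, and both [1] and its extension to many providers [2] note that the coordination may be impractical. This leaves open what happens in the game as originally posed, where each user joins one provider.

We solve that game. Under the three assumptions of Section II (elastic demand, coverage, and generic channels), our contributions are as follows.

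- *Existence and Uniqueness*: For any number of providers there is a unique pure equilibrium price vector, even when the market cannot clear (Theorem 4). Providers undercut each other for an undecided user until one of them can sell out without him. For random channels, each provider is almost surely overbooked by less than one user's demand.

- *Efficiency*: The equilibrium is socially optimal if and only if the market can clear without splitting. If demand exceeds supply by at most a fraction $\delta$ at each provider and is rationed proportionally, the optimal welfare is at most $1+\delta^2/2$ times the equilibrium welfare (Theorem 6).

- *Dominance and Decentralized Convergence*: On a sufficiently fine and wide price grid, all mixed and correlated equilibria are close to this price vector. A rule that uses two bits of local information per update reaches its neighborhood from any start (Theorem 7).

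- *Exact Computation*: For logarithmic utilities with rational data, the equilibrium can be found by solving polynomially many mean-payoff games. Conversely, such games can be encoded in a wireless market (Theorem 8).

The closest work is [1], [2]. The latter proves, under essentially our elasticity assumption, that market clearing is the unique equilibrium when users may split. It imposes as a constraint that demand not exceed supply, so our results do not contradict it. We keep the revenue function of [1], under which an overbooked provider simply sells all it has.

General existence theorems for discontinuous price games give only mixed equilibria [3], and pure equilibria fail to exist in Bertrand networks with captive buyers [4]. Allocations that violate supplies or budgets by one indivisible item are known from rounding [5], [6], from minimal Walrasian prices [7], and from stable matching [8]. Sellers do not set prices strategically in those works. In our game, rounding a market clearing allocation at unchanged prices gives an equilibrium only if the market can already clear without splitting.

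We borrow several tools. The forest structure of ties is from [2]. The use of extreme surviving strategies follows Milgrom and Roberts [9]. Our probability bound is an isolation argument in the style of [10], and the circuits in Appendix F follow Beimel and Weinreb [11].

Section II gives the model. Section III treats the equilibrium and its efficiency, Section IV discrete prices, and Section V computation. Section VI gives an example and Section VII concludes.

## II. Problem Formulation and Model

There is a set $\mathcal J=\{1,\dots,J\}$ of providers and a set $\mathcal I=\{1,\dots,I\}$ of users. Provider $j$ offers $Q_j>0$ units of a divisible resource at a unit price $p_j>0$. User $i$ has a channel quality offset $g_{ij}\in(0,\infty]$ toward provider $j$. We call $(i,j)$ a *link* if $g_{ij}$ is finite, and every user has at least one link. Buying $q$ units over a link gives the payoff
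$$v_i(q/g_{ij})-p_jq .$$
Unless stated otherwise, we assume the following.

- **A1 (Elastic demand).** Each $v_i$ is continuous, increasing and strictly concave on $[0,\infty)$, and differentiable on $(0,\infty)$. Also $v_i(0)=0$, $v_i'(x)\to0$ as $x\to\infty$, and $xv_i'(x)$ is strictly increasing.
- **A2 (Coverage).** The providers can be matched along links to $J$ distinct users. If all offsets are finite, this just says $I\ge J$.
- **A3 (Generic channels).** Every cycle of links $j_1,i_1,j_2,i_2,\dots,j_r,i_r,j_{r+1}=j_1$ through $r\ge2$ distinct providers and distinct users has $\prod_s g_{i_sj_s}/g_{i_sj_{s+1}}\ne1$.

A1 covers the utilities $a_i\ln(1+x)$ of [1], and $a_ix^\beta$ with $0<\beta<1$. We say that channels are *random* if the finite offsets are independent and have densities. A3 then holds almost surely.

Let $x_i(\pi)$ maximize $v_i(x)-\pi x$, and let $s_i(\pi)=\pi x_i(\pi)$ be the user's spending at the effective price $\pi$. Positive spending equals $xv_i'(x)$ at $x=x_i(\pi)$. Hence $s_i$ is continuous, nonincreasing, positive for small $\pi$, and strictly decreasing where positive. If user $i$ joins provider $j$, he demands
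$$q_{ij}(p_j)=s_i(p_jg_{ij})/p_j .$$
This tends to $\infty$ as $p_j\to0$, and to $0$ as $p_j\to\infty$.

As in [1], users are price-takers who choose as if their demand will be met. User $i$ therefore joins a provider in
$$B_i(p)=\arg\min_j\,p_jg_{ij}.$$
Users with zero demand are placed there by convention. User $i$ is *loyal* to $j$ if $B_i(p)=\{j\}$, and *undecided* if $|B_i(p)|\ge2$. An *association* at $p$ is a choice $\sigma_i\in B_i(p)$ for every user. The total demand and the loyal demand of provider $j$ are
$$D_j(p,\sigma)=\sum_{i:\,\sigma_i=j}q_{ij}(p_j),\qquad L_j(p)=\sum_{i:\,B_i(p)=\{j\}}q_{ij}(p_j).$$
Its revenue is $p_j\min(Q_j,D_j)$. (This is the revenue of [1, Sec. III]; the "max" in [1, Sec. IV] is evidently a misprint.)

**Definition 1.** A pair $(p,\sigma)$ is an *equilibrium* if there is a rule that selects an association at every price vector, selects $\sigma$ at $p$, and leaves no provider a profitable change of price.

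These are the pure subgame perfect outcomes of the game in which providers move first and users second.

Let $G(p)$ be the bipartite graph that joins each user $i$ to the providers in $B_i(p)$. It is a forest, since multiplying the tie equations around a cycle would contradict A3. Suppose $k$ users each have two or more neighbors in a nonempty set $S\subseteq\mathcal J$. Counting edges gives $2k\le|S|+k-1$, so
$$\#\{i:\ |B_i(p)\cap S|\ge2\}\le|S|-1. \tag{1}$$

## III. Oligopoly Case

We first replace the market clearing equation by the pair of inequalities that incentives actually impose.

**Lemma 2.** *An association $\sigma$ at $p$ gives an equilibrium if and only if*
$$L_j(p)\le Q_j\le D_j(p,\sigma)\quad\text{for all } j. \tag{2}$$
*When (2) holds, no deviation is profitable, however ties are broken after it.*

*Proof:* See Appendix A. ∎

Call $p$ *sold out* if some association satisfies all the right inequalities of (2). Call it *safe* if all the left inequalities hold. The *margin* $\gamma(p)>0$ is the least value of
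$$\ln\frac{p_kg_{ik}}{\min_jp_jg_{ij}}$$
over links $(i,k)$ with $k\notin B_i(p)$. It is $\infty$ if there is no such link.

**Lemma 3.** *Let $p$ be sold out and let $0\le\epsilon<\gamma(p)/J$. If $\max_j\ln(p_j/p_j')>J\epsilon$, then some provider $j$ satisfies*
$$e^\epsilon p_j'<p_j\quad\text{and}\quad L_j(e^\epsilon p_j',p'_{-j})>Q_j .$$
*In particular, taking $\epsilon=0$, every sold-out vector is coordinatewise at most every safe vector.*

*Proof:* See Appendix B. ∎

We can now state the main result.

**Theorem 4.** *Under A1–A3 an equilibrium exists, and all equilibria have the same price vector $p^E$. It is both the greatest sold-out vector and the least safe vector.*

*Proof:* Take $J$ users as in A2, and match them to the providers so as to minimize $\sum\ln g_{ij}$. Duality for the assignment problem gives numbers $t_i,y_j$ with $t_i\le y_j+\ln g_{ij}$ on the links of these users, and equality on the matching. At prices $e^{y_j}$, each of these users has his partner in $B_i$. Dividing all prices by a large constant preserves this and makes their demands arbitrarily large. So a sold-out vector $p^0$ exists.

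The set of sold-out vectors $p\ge p^0$ is closed, because there are finitely many associations and each imposes closed conditions. It is bounded, because demand vanishes at high prices. Let $p$ maximize $\sum_jp_j$ over this set, with association $\sigma$.

Suppose $L_j(p)>Q_j$ for some $j$. Raise $p_j$ slightly, and move each undecided user of $j$ to another member of his set $B_i(p)$. Provider $j$ still sells out to its loyal users, and no other provider loses demand. This contradicts maximality. Hence $(p,\sigma)$ satisfies (2).

Every equilibrium price vector is both sold out and safe, so the remaining claims follow from Lemma 3. ∎

None of the three assumptions can simply be dropped.

- By (2), every provider has a customer at equilibrium, so A2 is necessary.
- The existence proof does not use A3, but uniqueness needs it. With two equal providers, two equal users and equal offsets, every low enough common price is an equilibrium.
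- Suppose that, in place of A1, every $s_i$ is strictly increasing, as for $v_i(x)=-a_i/x$. Then there is no equilibrium. By (1), some provider is joined by no undecided user. It gains from a small price rise if it has users, and from a large cut if it has none.

The next result describes who sets the prices.

**Proposition 5.**

*(a) Every component of $G(p^E)$ contains a provider with $L_j(p^E)=Q_j$.*

*(b) For random channels, almost surely this provider is unique in its component; call it the root. Every undecided user then has exactly two best providers and joins the one farther from the root. Thus the association is unique, each root clears its market, and every other provider is overbooked by less than the demand of its one undecided user.*

*Proof:* See Appendix C. ∎

So a root charges the monopoly price for its loyal users. Every other provider charges the highest price that keeps one marginal user away from its parent in the forest.

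For two providers and finite offsets this gives a closed form. Order the users by increasing $\alpha_i=g_{i1}/g_{i2}$. Let $p_j^*(A)$ be the price at which the users in $A$ demand exactly $Q_j$ from $j$, with $p_j^*(\emptyset)=0$. The case in which [1] resorts to splitting is that of a user $l$ with
$$\frac{p_2^*(\{l,\dots,I\})}{p_1^*(\{1,\dots,l-1\})}>\alpha_l>\frac{p_2^*(\{l+1,\dots,I\})}{p_1^*(\{1,\dots,l\})}.$$
These inequalities show that (2) holds at
$$p_1^E=\max\Big\{p_1^*(\{1,\dots,l-1\}),\ \frac{p_2^*(\{l+1,\dots,I\})}{\alpha_l}\Big\},\qquad p_2^E=\alpha_lp_1^E. \tag{3}$$
User $l$ joins provider 2 if the first term attains the maximum, and provider 1 otherwise.

We turn to efficiency. Let $U^*$ be the maximum of the total utility $\sum_iv_i(\sum_jq_{ij}/g_{ij})$ over all feasible allocations, with splitting allowed. A *market clearing equilibrium* (MCE) consists of prices $p^W$ and payoff-maximizing purchases, possibly split, that exactly exhaust every supply. By concave duality, every optimal allocation forms an MCE together with the Lagrange multipliers (cf. [1], [2]). An MCE is *integer* if no user splits.

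Fix an equilibrium and put
$$\delta=\max_j\,(D_j/Q_j-1).$$
Let each provider scale its users' purchases and payments by $Q_j/D_j$, and let $U^E$ be the resulting total utility.

**Theorem 6.** *Under A1–A3 and proportional rationing:*

*(a) Each user's payoff falls short of his unrationed optimum by at most $\delta^2/2$ times his payment, and $U^*\le(1+\delta^2/2)\,U^E$.*

*(b) Every MCE satisfies $p^E\le p^W\le(1+\delta)p^E$.*

*(c) The following are equivalent: $\delta=0$; $U^E=U^*$; an integer MCE exists; $p^E$ is the price vector of an MCE.*

*Proof:* See Appendix D. ∎

For example, suppose channels are random and no undecided user demands more than a tenth of his provider's supply. Then the welfare loss is at most $0.5\%$.

## IV. Discrete Prices

Definition 1 lets undecided users break ties in the right direction. We now show that the predicted prices depend neither on this nor on the restriction to pure strategies.

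Restrict prices to the grid
$$P_\epsilon=\{e^{m\epsilon}:m\in\mathbb Z\}\cap[p_{\min},p_{\max}],$$
and let ties go to the provider with the smallest index. Nonempty sets $X_1,\dots,X_J\subseteq P_\epsilon$ are *rationalizable* if each price in $X_j$ is a best response to some probability distribution on $\prod_{k\ne j}X_k$. Examples are the supports of any mixed or correlated equilibrium. Another is the family of sets left by iterated elimination of prices that are strictly dominated by mixed strategies [12].

We also consider the following *local rule*. When a provider updates, it moves one grid step up if it would sell out there. It moves one step down if it does not sell out at its current price. Otherwise, or if the step would leave the grid, it stays. Providers update in any order, and a *round* is a period in which each updates at least once.

**Theorem 7.** *Assume A1–A3. Let $0<\epsilon<\gamma(p^E)/J$, and let $e^{(J+1)\epsilon}p_{\min}\le p_j^E\le p_{\max}$ for all $j$.*

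*(a) Rationalizable sets satisfy $X_j\subseteq[e^{-J\epsilon}p_j^E,\ e^\epsilon p_j^E]$.*

*(b) From any start, the local rule satisfies $e^{-J\epsilon}p^E\le p\le p^E$ at all times after $\lceil(J/\epsilon)\ln(p_{\max}/p_{\min})\rceil$ rounds.*

*Moreover, suppose the logarithms of the finite offsets are independent with densities at most $\phi$. Then, for any fixed $\epsilon$, the condition $\epsilon<\gamma(p^E)/J$ fails with probability at most $\phi IJ^2\epsilon$.*

*Proof:* See Appendix E. ∎

For independent Rayleigh fading with $g_{ij}$ proportional to $1/|h_{ij}|^2$, one can take $\phi=1/e$. An inverse polynomial step size then suffices with high probability.

With random channels, almost surely no user is undecided at any point of a given grid. The grid game is therefore the same whether or not users are able to split. When no integer MCE exists, its equilibria converge to $p^E\ne p^W$ as the grid is refined. Under the revenue function of [1], the fractional MCE does not survive an arbitrarily small price step.

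## V. Computing the Equilibrium

A *min-system* is a finite list of inequalities
$$y_v\ge\min_{(u,w)\in A}(y_u+w) \tag{4}$$
in real unknowns, with integer weights $w$ written in binary. Deciding whether a min-system has a solution is polynomial-time equivalent to deciding the winner of a mean-payoff game [13], [14, Cor. 3.4].

**Theorem 8.** *Consider networks that satisfy A2 and A3, with $v_i(x)=a_i\ln(1+x)$ and rational data.*

*(a) The prices $p^E$ and an equilibrium association can be computed exactly in polynomial time, given an oracle for the solvability of min-systems.*

*(b) From any min-system one can construct in polynomial time such a network in which $\max_jp_j^E<25$ if and only if the system is solvable.*

*Proof:* See Appendices F and G. ∎

Here the number of providers is part of the input. The preprint [15] solves mean-payoff games of input length $\ell$ in deterministic time $2^{O(\log^2\ell)}$, and part (a) transfers this bound to the equilibrium. The strongly polynomial bounds announced in [16] make the computation polynomial. Theorem 8 itself depends on neither preprint. Part (b) shows that any exact algorithm for the equilibrium is also an algorithm for these games.

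## VI. Numerical Example

Take two providers with $Q_1=Q_2=9$ and three logarithmic users with $a=(20,4,19)$. Their offsets $(g_{i1},g_{i2})$ are $(1,4)$, $(1,1)$ and $(4,1)$. The MCE has both prices equal to $43/21$, and user 2 must split his demand.

If he cannot, the provider he does not join has unsold resource and undercuts. By (3), the undercutting ends at $p^E=(2,2)$, where provider 1 sells out to user 1 alone. User 2 joins provider 2, whose total demand is $9.5$. Provider 2 does not raise its price, because its loyal demand is only $8.5$. Here $\delta=1/18$, $U^E\approx90.576$ and $U^*\approx90.587$.

## VII. Conclusion and Future Directions

With elastic demand, coverage and generic channels, price competition for atomic users has a unique equilibrium price vector without any splitting. Undecided users lead to lower prices and to overbooking, at a welfare cost of second order in the overbooking.

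Our analysis keeps two features of [1]: users do not anticipate rationing, and unmet demand does not move to another provider. Theorem 6(a) bounds what a user loses by this at equilibrium, but we have not analyzed the game in which he reacts to it. Describing the mixed equilibria under inelastic demand is a second open problem.

## Appendix

### A. Proof of Lemma 2

Suppose (2) holds, so that provider $j$ earns $p_jQ_j$. A lower price earns less. At a higher price, only users who were loyal to $j$ at $p$ can join it, and none of them spends more than before. The revenue is then at most $p_jL_j(p)\le p_jQ_j$.

Conversely, suppose (2) fails for $j$. There are three cases.

- If $L_j(p)>Q_j$, a slightly higher price keeps the loyal users and still sells out.
- If $0<D_j<Q_j$, choose $p_j'<p_j$ with $p_j'Q_j>p_jD_j$. The users of $j$ become loyal and their total spending rises strictly. So the revenue exceeds $p_jD_j$.
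- If $D_j=0$, a low enough price makes some user linked to $j$ loyal, with positive demand.

In each case the deviation is profitable under every tie-breaking rule. ∎

### B. Proof of Lemma 3

Put $\Delta_j=\ln(p_j/p_j')$. List these numbers in decreasing order and cut the list at the first gap larger than $\epsilon$. Let $S$ be the set of providers before the cut, with $S=\mathcal J$ if there is no such gap. For every $j\in S$,
$$\Delta_j>\epsilon,\qquad \Delta_j-\Delta_k>\epsilon\ \ (k\notin S),\qquad \Delta_j-\Delta_k\ge-(J-1)\epsilon\ \ (k\in S).$$

Let $\sigma$ be an association that sells out at $p$. By (1), some $j\in S$ is joined by no user with $|B_i(p)\cap S|\ge2$. Take a user with $\sigma_i=j$ and another link $(i,k)$ of his. Then
$$\ln\frac{p_k'g_{ik}}{e^\epsilon p_j'g_{ij}}=\ln\frac{p_kg_{ik}}{p_jg_{ij}}+\Delta_j-\Delta_k-\epsilon .$$
If $k\notin S$, the right side is positive because its first term is nonnegative. If $k\in S$, then $k\notin B_i(p)$, and the right side is at least $\gamma(p)-J\epsilon>0$.

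So all users with $\sigma_i=j$ are loyal to $j$ at $(e^\epsilon p_j',p'_{-j})$. Since $e^\epsilon p_j'<p_j$, their demand there strictly exceeds $D_j(p,\sigma)\ge Q_j$. ∎

### C. Structure of the equilibrium (proof of Proposition 5)

Let $S$ be the set of providers in a component. By (1), the component has at most $|S|-1$ undecided users. So some $j\in S$ is joined by none of them. It has $L_j=D_j$, and (2) gives (a).

Suppose two providers $j\ne k$ of one component have $L_j=Q_j$ and $L_k=Q_k$, with loyal sets $A$ and $A'$. Then $p_j^E=p_j^*(A)$ and $p_k^E=p_k^*(A')$, and these depend only on the offsets of users in $A\cup A'$. The path from $j$ to $k$ passes only through undecided users, who lie outside $A\cup A'$. It expresses $p_j^*(A)/p_k^*(A')$ as a product of ratios of their offsets, each offset occurring once. For fixed $j,k,A,A'$ and a fixed path, this equation has probability zero. There are finitely many choices, so the root is almost surely unique.

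Each of the other $|S|-1$ providers has $L_j<Q_j$ and needs an undecided user. Hence there are exactly $|S|-1$ undecided users, each non-root receives one, and the root receives none. The tree formed by $S$ and these users has $2(|S|-1)$ edges, so each of these users has degree two.

View these users as the edges of a tree on $S$, each directed toward the provider joined. The root has in-degree zero and every other vertex has in-degree one. This forces all edges to point away from the root. Finally, a non-root has $D_j-Q_j<D_j-L_j$, which is the demand of its undecided user. ∎

### D. Efficiency (proof of Theorem 6)

(a) Consider a user $i$ of provider $j$. Write $\pi_i=p_j^Eg_{ij}$, $x_i=x_i(\pi_i)$, $s_i=\pi_ix_i$, and $\theta=Q_j/D_j=1/(1+\delta_j)$. By A1, $v_i'(t)\le s_i/t$ for $0<t\le x_i$. His loss from rationing is therefore
$$\begin{aligned}
\Lambda_i&=v_i(x_i)-v_i(\theta x_i)-(1-\theta)s_i\le s_i\big(\ln(1/\theta)-1+\theta\big)\\
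&=\theta s_i\big((1+\delta_j)\ln(1+\delta_j)-\delta_j\big)\le\theta s_i\,\delta^2/2 .
\end{aligned}$$
His payment is $\theta s_i$, and the payments of all users sum to $R=\sum_jp_j^EQ_j$. Weak duality at $p^E$ gives
$$U^*\le\sum_i\big(v_i(x_i)-s_i\big)+R=U^E+\sum_i\Lambda_i\le U^E+R\,\delta^2/2 .$$
Concavity gives $v_i(\theta x_i)\ge\theta v_i(x_i)\ge\theta s_i$. Hence $R\le U^E$, and (a) follows.

(b) The vector $p^W$ is safe, so $p^E\le p^W$. Let $\rho=\max_jp_j^W/p_j^E$, attained on the set $S$. A user who buys from $S$ in the MCE has $B_i(p^E)\subseteq S$, and his spending at $p^E$ is at least his spending at $p^W$. Therefore
$$\rho\sum_{j\in S}p_j^EQ_j=\sum_{j\in S}p_j^WQ_j\le\sum_{j\in S}p_j^ED_j\le(1+\delta)\sum_{j\in S}p_j^EQ_j .$$

(c) If $\delta=0$, then $U^E=U^*$ by (a). If $U^E=U^*$, the rationed allocation is optimal and unsplit, so it belongs to an integer MCE. An integer MCE satisfies (2), so its prices are $p^E$. Finally, suppose $p^E$ supports an MCE. Total spending does not depend on how ties are resolved, so $\sum_jp_j^ED_j=\sum_jp_j^EQ_j$. Since $D_j\ge Q_j$ for every $j$, we get $\delta=0$. ∎

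### E. Discrete prices (proof of Theorem 7)

Write $D_j(p)$ for demand under the fixed tie-breaking rule. The set of users of $j$ can only grow when $p_j$ falls or a rival's price rises. By hypothesis, there is a grid price
$$z_j\in[e^{-(J+1)\epsilon}p_j^E,\ e^{-J\epsilon}p_j^E).$$

*Part (a).* Let $l_j=\min X_j$ and $u_j=\max X_j$. Suppose $l\ge e^{-J\epsilon}p^E$ fails. Lemma 3 then gives a provider $j$ for which $e^\epsilon l_j$ is a grid price that sells out against $l_{-j}$, and hence against all higher rival prices. It earns $e^\epsilon l_jQ_j$, which is more than $l_j$ can earn. So $l_j$ is not a best response, a contradiction. Thus $l\ge e^{-J\epsilon}p^E$.

Against such rivals, the price $z_j$ attracts all equilibrium users of $j$ and earns a positive revenue. So $u_j$ earns a positive expected revenue under the distribution to which it is a best response. Also $z_j<u_j$, so $e^{-\epsilon}u_j$ is on the grid.

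Suppose $D_j(u)<e^{-\epsilon}Q_j$. For every $p_{-j}\le u_{-j}$, the revenue at $u_j$ then equals the spending of $j$'s users and is below $e^{-\epsilon}u_jQ_j$. Moving to $e^{-\epsilon}u_j$ keeps these users and raises their spending, strictly if it was positive. So the move never lowers revenue, and it raises revenue whenever revenue was positive. This contradicts the optimality of $u_j$.

Hence $D_j(u)\ge e^{-\epsilon}Q_j$ for all $j$. Multiplying all prices by $e^{-\epsilon}$ preserves the association and multiplies each demand by at least $e^\epsilon$. So $e^{-\epsilon}u$ is sold out, and Theorem 4 gives $u\le e^\epsilon p^E$.

*Part (b).* Let $b_j(p_{-j})$ be the highest grid price at which $j$ sells out, or the lowest grid price if there is none. This is nondecreasing in $p_{-j}$. An update replaces $p_j$ by the median of $e^{-\epsilon}p_j$, $b_j(p_{-j})$ and $e^\epsilon p_j$, which is a monotone function of $p$. So, under a common update order, every trajectory lies between the two that start at the bottom and the top of the grid.

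The inequality $p\le b(p)$ holds at the bottom and is preserved by updates. So the bottom trajectory is nondecreasing, and likewise the top one is nonincreasing. Each makes at most $(J/\epsilon)\ln(p_{\max}/p_{\min})$ moves, and a round without a move means that it is at a fixed point.

Let $p=b(p)$ be any fixed point. No provider sells out one step higher, so Lemma 3 gives $p\ge e^{-J\epsilon}p^E$. Then $p_j>z_j$ is not the lowest grid price, so every provider sells out at $p$. Hence $p\le p^E$.

*The probability bound.* Fix a link $(i,k)$ and all other offsets. Let $Z$ be the set of values $\xi=\ln g_{ik}$ for which A3 holds and $k\notin B_i(p^E)$. If $\xi<\xi'$ both lie in $Z$, an equilibrium for $\xi$ still satisfies (2) for $\xi'$. By uniqueness, $p^E$ is constant on $Z$.

On $Z$, the term of this link in the definition of the margin is therefore $\xi$ plus a constant. It lies in $(0,J\epsilon]$ with probability at most $\phi J\epsilon$. Summing over at most $IJ$ links gives the bound. ∎

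### F. Equilibrium computation (proof of Theorem 8(a))

*Step 1: multiplicative systems.* A system (4) with real weights and $n$ unknowns is solvable if and only if one can select a term in each inequality so that the arcs $v\to u$, of weight $w$, form no positive simple cycle. In that case, longest paths give a solution with $0\le y_v\le n\max|w|$.

Suppose the weights are binary logarithms of rationals with $b$-bit numerators and denominators. A positive simple cycle then has weight at least $2^{-nb}$. Rounding each weight down to a dyadic rational, by less than $2^{-nb}/n$, does not change which simple cycles are positive.

So one oracle call decides any system of inequalities $p_v\ge\min r\,p_u$ with positive rational coefficients and positive unknowns. Constants and upper bounds can be included through an extra unknown, normalized to 1.

*Step 2: capacity constraints.* Fix a provider $j$ and a rational $m>0$. For each user linked to $j$, put
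$$\tau_i=\min\Big(m,\ \min_{k\ne j}p_kg_{ik}/g_{ij}\Big).$$
Consider the constraint
$$\sum_i q_{ij}(m)\,\mathbf 1\{\tau_i>p_j\}\le Q_j. \tag{5}$$
It is vacuous if $p_j\ge m$. Otherwise it says that the users loyal to $j$ at $p$ would demand at most $Q_j$ at price $m$. In particular, $p^E$ satisfies it.

After clearing denominators, violation of (5) takes the form $\sum_ic_i\chi_i\ge T$. Here $c_i\ge0$ and $T\ge1$ are integers and $\chi_i=\mathbf 1\{\tau_i>p_j\}$. This predicate has an AND/OR circuit of polynomial size [11], which can be built as follows.

Let $Z_k=\sum_i\lfloor c_i/2^k\rfloor\chi_i$. Let $N_k$ count the $i$ for which $\chi_i=1$ and the $k$th binary digit of $c_i$ is 1. Since $Z_k=2Z_{k+1}+N_k$,
$$[Z_k\ge t]=\bigvee_{r=0}^{I}\Big([N_k\ge r]\wedge\big[Z_{k+1}\ge\lceil(t-r)/2\rceil\big]\Big).$$
Starting from $[Z_0\ge T]$, the thresholds needed at each level lie in an interval of length at most $I+1$. The recursion ends once $2^k$ exceeds every $c_i$. The predicates $[N_k\ge r]$ have the usual monotone counting circuits.

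If the predicate is identically false, drop (5). Otherwise eliminate the constant gates and evaluate the circuit on the numbers $\tau_i$, reading AND as min and OR as max. The output exceeds $p_j$ exactly when (5) is violated.

Now introduce an unknown for each input and gate. Require each to be at least its defining minimum or maximum, and require $p_j$ to be at least the output. A maximum is expressed by one inequality per argument. By monotonicity, this system of the form in Step 1 can be satisfied exactly when (5) holds.

*Step 3: an approximate test.* Suppose we know bounds $l\le p^E\le u$. Choose $\lambda>1$ and finite sets $M_j$ such that each $z\in[l_j,u_j]$ has some $m\in M_j$ with $z<m\le\lambda z$. For a provider $h$ and a number $\theta$, ask the oracle whether some $p$ satisfies
$$l\le p\le u,\qquad p_h\le\theta,\qquad\text{and (5) for all } j \text{ and all } m\in M_j .$$
If not, then $p_h^E>\theta$.

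If $p$ is a solution, choose for each $j$ an $m\in M_j$ with $p_j<m\le\lambda p_j$. The loyal users at $\lambda p$ and at $p$ are the same, so (5) shows that $\lambda p$ is safe. Theorem 4 then gives $p_h^E\le\lambda\theta$.

*Step 4: refinement.* By Proposition 5(a), one price in each component of $G(p^E)$ has the form
$$\frac{\sum_{i\in A}a_i}{Q_j+\sum_{i\in A}g_{ij}}.$$
The others differ from it by at most $J-1$ ratios of offsets. So all numerators and denominators are at most $2^N$, for a known $N$ polynomial in the input length.

First use Step 3 on $[2^{-N},2^N]$, with $\lambda=2$ and with powers of two for $M_j$ and $\theta$. The least $\theta$ that passes the test satisfies $\theta/2\le p_h^E\le2\theta$. This gives bounds $l\le p^E\le(1+\kappa)l$ with $\kappa=3$.

Given such bounds with $\kappa\le3$, run the test for each $h$ with
$$M_j=\{l_j(1+t\kappa/16):t=1,\dots,17\},\qquad\lambda=1+\kappa/16,\qquad\theta=l_h(1+\kappa/2).$$
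It places $p_h^E$ in $[\theta,(1+\kappa)l_h]$ or in $[l_h,\lambda\theta]$. In both cases the ratio of the endpoints is at most $1+3\kappa/4$.

After $O(N)$ stages, every price is known to within $2^{-2N-2}$, and continued fractions recover it exactly. All numbers used have polynomial length.

*Step 5: the association.* Root each tree of $G(p^E)$ at a provider, and process the providers from the leaves upward. A provider takes all its child users that are still free. It takes its parent user only if it does not sell out otherwise.

Compare this with any equilibrium association $\sigma$. By induction from the leaves, each provider receives all the child users that $\sigma$ gives it, and claims its parent user only if $\sigma$ gives it that user too. So no user is claimed twice, and every provider sells out. ∎

### G. Encoding a min-system (proof of Theorem 8(b))

Let the system have $n$ unknowns, $K$ terms in total, and weights $|w|\le W$. Build the following network.

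- Each unknown $v$ has a *main* provider with supply $Q=125(K+1)$, and a small user linked only to it.
- Each term $t=(u,w)$ has a *relay* provider with supply 1, and a small user linked to $t$ and $u$.
- Each inequality has a large user, linked to its left side $v$ and to the relays of its terms.

Small users have $a_i=125$ and large users have $a_i=25(Q+4)$. The small users provide the matching required by A2.

For a term $t=(u,w)$ with small user $i$, large user $k$ and left side $v$, put
$$\rho_t=\frac{g_{iu}\,g_{kt}}{g_{it}\,g_{kv}}.$$
Let $c=1/(n(W+1))$. We choose rational offsets in $(1/3,3)$ so that A3 holds and $\rho_t=e^{cw'_t}$ for some $w'_t\in(w-1/n,\,w)$.

To do this, first take each such $g_{iu}$ close to $e^{c(w-1/(2n))}$, and all other offsets equal to 1. Then multiply the offset of the $r$th link by $1+\eta^r$, where $\eta$ is a small enough number of polynomial length. A cycle product that differed from 1 still does. One that equaled 1 no longer does, because its factor with the smallest $r$ dominates.

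Simple cycles have at most $n$ arcs. So, by the criterion in Appendix F, the original system is solvable if and only if the system
$$p_v\ge\min_{t=(u,w)}\rho_t\,p_u \tag{6}$$
is solvable. In that case (6) has a solution in $[1,e]^n$.

Given such a solution, price each relay at
$$p_t=\max\big(p_vg_{kv}/g_{kt},\ p_ug_{iu}/g_{it}\big)\le9e<25 .$$
No small user is loyal to a relay. Each large user is undecided, since both $v$ and the relay of a minimizing term are best for him. A main provider has at most $K+1$ loyal users, each demanding less than 125. So these prices are safe, and Theorem 4 gives $\max_jp_j^E<25$.

Conversely, suppose $\max_jp_j^E<25$. A small user would demand more than 1 from his relay, and a large user would demand more than $Q$ from his main provider. Since $p^E$ is safe, neither is loyal to that provider. Hence
$$p_t^Eg_{it}\ge p_u^Eg_{iu}\qquad\text{and}\qquad p_v^Eg_{kv}\ge\min_tp_t^Eg_{kt}.$$
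Together these give (6). ∎

## References

[1] V. Gajić, J. Huang, and B. Rimoldi, "On competing wireless service providers," arXiv:0903.1972, 2009.

[2] V. Gajić, J. Huang, and B. Rimoldi, "Competition of wireless providers for atomic users," arXiv:1007.1087, 2010.

[3] L. K. Simon and W. R. Zame, "Discontinuous games and endogenous sharing rules," *Econometrica*, vol. 58, 1990.

[4] M. Babaioff, B. Lucier, and N. Nisan, "Bertrand networks," arXiv:1304.6806, 2013.

[5] J. K. Lenstra, D. B. Shmoys, and É. Tardos, "Approximation algorithms for scheduling unrelated parallel machines," *Math. Programming*, vol. 46, 1990.

[6] S. Barman and S. K. Krishnamurthy, "On the proximity of markets with integral equilibria," arXiv:1811.08673, 2018.

[7] J. Hsu, J. Morgenstern, R. Rogers, A. Roth, and R. Vohra, "Do prices coordinate markets?" arXiv:1511.00925, 2015.

[8] B. C. Dean, M. X. Goemans, and N. Immorlica, "The unsplittable stable marriage problem," in *Proc. IFIP TCS*, 2006.

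[9] P. Milgrom and J. Roberts, "Rationalizability, learning, and equilibrium in games with strategic complementarities," *Econometrica*, vol. 58, 1990.

[10] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization," *SIAM J. Comput.*, vol. 35, 2006.

[11] A. Beimel and E. Weinreb, "Monotone circuits for monotone weighted threshold functions," *Inform. Process. Lett.*, vol. 97, 2006.

[12] D. G. Pearce, "Rationalizable strategic behavior and the problem of perfection," *Econometrica*, vol. 52, 1984.

[13] R. H. Möhring, M. Skutella, and F. Stork, "Scheduling with AND/OR precedence constraints," *SIAM J. Comput.*, vol. 33, 2004.

[14] M. Akian, S. Gaubert, and A. Guterman, "Tropical polyhedra are equivalent to mean payoff games," arXiv:0912.2462, 2009.

[15] OpenAI, "Deterministic quasipolynomial-time mean-payoff games," preprint, github.com/openai/math, Sept. 2026.

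[16] "Explicit strongly polynomial bounds for mean-payoff and parity games," arXiv:2612.09645, 2026.
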